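\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Tn}{\widetilde T^*}
\newcommand{\Sin}{\Sigma_{\rm in}}
\newcommand{\Sout}{\Sigma_{\rm out}}

\begin{document}

\title{Non-backtracking Sampling and the Quantiles of\\ Hitting Times of Threshold Exceedances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Does a random walk find a large node of a network sooner, in every quantile, if it is forbidden to backtrack? We study this question for walks started in stationarity. Suppose that all nodes which do not exceed the threshold have the same degree $d\ge3$. We prove that if $n$ is a quantile of the first hitting time of the simple random walk, then the same quantile for the non-backtracking walk is at most $(1-1/d)n+C\sqrt{(2+n/d)\log(2+n/d)}$, where $C$ is an absolute constant. No mixing, expansion or girth condition is needed, and the threshold need not be high. The factor $1-1/d$ is optimal up to $O(d^{-2})$. The degree condition cannot be dropped: there are networks in which an arbitrarily large quantile of the time to reach a node of large degree grows by a factor of more than $5/4$ when backtracking is forbidden.
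\end{abstract}

\noindent\textbf{Keywords:} first hitting time; exceedance over threshold; non-backtracking random walk; stochastic order; relative entropy; extremal index.

\section{Introduction}

Let $G=(V,E)$ be a finite simple graph with all degrees at least two. Let $f:V\to\mathbb R$ be a characteristic of the nodes, such as the degree or a rating. A stationary walk $\{Z_n\}_{n\ge1}$ on $G$ produces the stationary sequence $X_n=f(Z_n)$ with maxima $M_n=\max\{X_1,\dots,X_n\}$. The first hitting time of the threshold $u$ is $\inf\{j\ge1:X_j>u\}$. It is larger than $n$ exactly when $M_n\le u$.

We consider two walks. In both, $(Z_1,Z_2)$ is a uniformly chosen directed edge. The \emph{simple} walk then moves to a uniformly chosen neighbour at each step. The \emph{non-backtracking} walk chooses uniformly among the neighbours other than the node it has just left. We denote their first hitting times by $T^*(u)$ and $\Tn(u)$, respectively. Both walks have the marginal law $\pi(x)=\deg(x)/(2|E|)$, so they meet exceedances equally often and differ only in how the exceedances cluster.

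Markovich (2017) studied the distribution of the first hitting time for high thresholds under mixing conditions, and proposed ranking network samplers by its quantiles and its mean; see also Avrachenkov et al.\ (2015). Among the sampling papers cited there is Lee et al.\ (2012), whose advice is never to backtrack. We ask whether this advice is justified by the quantiles of the first hitting time.

The known comparisons of the two walks concern other quantities or special graphs. Neal (2004) and Lee et al.\ (2012) showed that avoiding backtracking does not increase the asymptotic variance of sample means. Alon et al.\ (2007) compared the mixing rates on regular graphs, and Hermon (2019) compared recurrence properties. Fasino et al.\ (2023) developed equations for mean hitting times of non-backtracking walks. The closest result that we know is due to Cooper and Frieze (2016). On a random $d$-regular graph, the non-backtracking walk exhausts the unvisited nodes faster than the simple walk by the factor $(d-1)/(d-2)$. This relies on rapid mixing and on the local tree structure. For a fixed graph one may also compare the exponential decay rates of the two tails through the Ihara--Bass formula (Bass, 1992), but these rates do not determine the tails at a given time. We have not found a comparison of the two distributions that holds uniformly in the graph, the target set and the time.

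The obvious coupling does not provide one. If the backtracks of a simple walk on a regular graph are erased, a non-backtracking path remains. The simple walk has visited all nodes of this path and others as well, so the resulting bound points in the wrong direction. Moreover, an ordering of means need not extend to distributions; Holmes and Peres (2026) give a recent instance for cover times.

We prove a uniform comparison when the nodes that do not exceed the threshold have a common degree, and we show that it fails for general networks. The proof bounds the probability of avoiding a set by the relative entropy of auxiliary random paths. Entropy arguments of this kind were used to count walks by Alon et al.\ (2002), Kopparty and Rossman (2011) and Sa\u{g}lam (2018). The last two papers build new random walks by folding a given one, and we borrow that idea. We also use the standard lifting of a walk to the covering tree, as in Lubetzky and Peres (2016).

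Section \ref{s2} contains the comparison theorem and the two lemmas behind it. Section \ref{s3} deals with unequal degrees. Examples follow in Section \ref{s4} and conclusions in Section \ref{s5}. The proofs are collected in the Appendix.

\section{Distribution of the first hitting time for equal degrees}\label{s2}

Let $S=\{x\in V:f(x)\le u\}$ and $\omega(x)=\sqrt{(2+x)\log(2+x)}$.

\begin{theorem}\label{T1}
There is an absolute constant $C$ with the following property. If all nodes of $S$ have the same degree $d\ge3$ in $G$, then for every integer $n\ge1$
\begin{equation}\label{main}
P\{\Tn(u)>g_d(n)\}\le P\{T^*(u)>n\},\qquad g_d(n)=\frac{d-1}{d}\,n+C\omega(n/d).
\end{equation}
\end{theorem}

The degrees of the exceeding nodes are unrestricted. On a regular graph of degree $d\ge3$ the theorem applies to every $f$ and every $u$.

Since $g_d$ is increasing, (\ref{main}) says that $\Tn(u)$ is stochastically smaller than $g_d(T^*(u))$. The function $g_d$ is also concave. Moreover, $g_d(n)-n=C\omega(x)-x$ with $x=n/d$, which is bounded above and is negative for large $x$. This gives the following.

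\begin{corollary}\label{C1}
There is an absolute constant $C_1$ such that, under the assumption of Theorem \ref{T1},
\begin{enumerate}
\item[(i)] if $n$ is the quantile of $T^*(u)$ of some level, then the quantile of $\Tn(u)$ of that level is at most $g_d(n)\le n+C_1$;
\item[(ii)] $P\{\Tn(u)>n\}\le P\{T^*(u)>n\}$ for all $n\ge C_1d$;
\item[(iii)] $E\Tn(u)\le g_d(ET^*(u))$.
\end{enumerate}
\end{corollary}

\begin{remark}
Some additive term is needed in (\ref{main}), because the first two nodes of the two walks have the same law. We do not know whether (ii) also holds for all $n<C_1d$.
\end{remark}

We now introduce the quantities used in the proof. Let
\[
a_n=P\{T^*(u)>n+1\},\qquad b_n=P\{\Tn(u)>n+1\}
\]
be the probabilities that the walks with $n$ steps stay in $S$. Let $W_n$ and $\widetilde W_n$ count all walks and non-backtracking walks with $n\ge1$ steps in the subgraph induced by $S$. Then
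\begin{equation}\label{count}
2|E|\,a_n=d^{1-n}W_n,\qquad 2|E|\,b_n=(d-1)^{1-n}\widetilde W_n .
\end{equation}
Inequalities between these probabilities therefore depend only on $d$ and on that subgraph. Every graph with degrees at most $d$ is an induced subgraph of a $d$-regular graph: take two copies, join each node of degree less than $d$ to its copy, and repeat. Hence \emph{in the proof of Theorem \ref{T1} we assume that $G$ is $d$-regular}.

Fix an integer $m\ge1$ and put
\[
q=1/d,\quad p=1-q,\quad v=p-q,\quad \lambda=2+qm,\quad w=\lceil A\sqrt{\lambda\log\lambda}\,\rceil .
\]
Here $A$ is an absolute constant, chosen so large that for all $\lambda\ge2$
\begin{equation}\label{w}
w^2\ge10^5\lambda,\qquad 2e^{-w^2/(32\lambda)}+2\cdot2^{-w/2}\le(100w)^{-2}.
\end{equation}
Further, let
\[
L=\lceil qm\rceil+3w+1,\qquad \delta=\frac{1+1/w}{d-2}.
\]

Let $N>L$ be such that $b_{2N}>0$, and let $(Y_{-N},\dots,Y_N)$ be the non-backtracking walk conditioned to stay in $S$. It is uniform on the non-backtracking paths in $S$. Hence its law is invariant under reversal, and it is a second order Markov chain in either direction. We call the indices of $Y$ \emph{sites}.

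Write $H(\cdot\|\cdot)$ for relative entropy. For $|k|<N$ let $c_k\ge0$ be the mean relative entropy of the law of $Y_{k+1}$ given $(Y_{k-1},Y_k)$ with respect to the uniform law on the $d-1$ admissible neighbours. By reversal, the corresponding quantity for $Y_{k-1}$ given $(Y_{k+1},Y_k)$ is $c_{-k}$. Let $h$ be the relative entropy of $(Y_L,Y_{L+1})$ with respect to a uniform directed edge. The relative entropy of the whole conditioned path with respect to the unconditioned one is $-\log b_{2N}$. The chain rule, started at the edge $(Y_L,Y_{L+1})$, gives
\begin{equation}\label{split}
-\log b_{2N}=h+\Sin+2\Sout,\qquad \Sin=\sum_{|k|\le L}c_k,\qquad \Sout=\sum_{k=L+1}^{N-1}c_k .
\end{equation}

We keep a simple walk inside $S$ in two different ways. The first uses only the outer part of $Y$, and the second only the inner part.

\begin{lemma}\label{LA}
The simple walk with $2m$ steps can be coupled with a positive integer random variable $J$, with $EJ\le4$, so that the following holds. Let $j\ge1$ and $N=N_j=L+1+2jw+\lfloor vm\rfloor$. If $b_{2N}>0$, then
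\[
-\log P\{\mbox{the walk stays in }S\mid J=j\}\le h+2(1+\delta)\Sout .
\]
\end{lemma}

\begin{lemma}\label{LB}
For every $N>L$ with $b_{2N}>0$,
\[
-\log a_{2m}\le h+(1+1/\delta)\Sin .
\]
\end{lemma}

Either bound alone may exceed (\ref{split}). However, $1+\delta$ and $1+1/\delta$ are conjugate exponents, so a weighted mean of the two bounds equals (\ref{split}).

\section{Distribution of the first hitting time for unequal degrees}\label{s3}

Now let $f(x)=\deg(x)$, so that the walks search for a node of large degree.

\begin{theorem}\label{T2}
There is a threshold $u$ such that, for infinitely many $n$, some connected graph with minimal degree $3$ satisfies
\[
P\{\Tn(u)>5n/4\}>P\{T^*(u)>n\}.
\]
\end{theorem}

Thus no additive constant restores the ordering of quantiles, even if the degrees in $S$ are bounded. The quantile in question lies far in the tail. In these graphs a long safe route lies behind a corridor whose nodes have degree $3$ and are each adjacent to a large node. The non-backtracking walk passes each node of the corridor once. The simple walk passes them repeatedly, and so it is much less likely to reach the safe route without meeting an exceedance.

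\section{Examples}\label{s4}

\subsection{Complete graph}

Let $G$ be the complete graph on $d+1$ nodes, of which exactly one exceeds $u$. For $n\ge2$,
\[
P\{T^*(u)>n\}=\frac{d}{d+1}\Big(\frac{d-1}{d}\Big)^{n-1},\qquad
P\{\Tn(u)>n\}=\frac{d-1}{d+1}\Big(\frac{d-2}{d-1}\Big)^{n-2}.
\]
Hence the factor $(d-1)/d$ in (\ref{main}) cannot be replaced by a number smaller than
\[
\log\frac{d}{d-1}\Big/\log\frac{d-1}{d-2}=1-\frac1d+O(d^{-2}).
\]
For $d=3$ the best factor lies between $0.584$ and $2/3$.

\subsection{Extremal indices}

Fix $d\ge3$ and consider a sequence of $d$-regular graphs and thresholds with $0<\rho=P\{X_1>u\}\to0$. Suppose that the two samplers have extremal indices $\theta$ and $\widetilde\theta$, in the sense that $P\{\rho T^*(u)>x\}\to e^{-\theta x}$ and $P\{\rho\Tn(u)>x\}\to e^{-\widetilde\theta x}$ for all $x>0$. Taking $n\sim x/\rho$ in (\ref{main}) yields
\[
\widetilde\theta\ge\frac{d}{d-1}\,\theta .
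\]

\subsection{Numbers of walks}

By (\ref{count}) and Corollary \ref{C1}(ii), every graph with degrees at most $d$, where $d\ge3$, satisfies
\[
\widetilde W_n\le(1-1/d)^{n-1}W_n,\qquad n\ge C_1d .
\]
Equality holds for $d$-regular graphs. So these graphs have the largest proportion of non-backtracking walks of any such length.

\section{Conclusions}\label{s5}

For stationary samplers on a network whose non-exceeding nodes have a common degree $d\ge3$, forbidding backtracking multiplies every quantile of the first hitting time by at most $1-1/d$, up to a uniform error of smaller order. For unequal degrees it can increase a quantile by a quarter, although it never increases the asymptotic variance. It remains open whether the stochastic ordering on regular graphs is exact at times $n<C_1d$, and by how large a factor a quantile can increase in a general network.

\section{Appendix}

We use two standard facts. First, if a probability law $Q$ is concentrated on an event $B$, then
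\begin{equation}\label{gibbs}
-\log P(B)\le H(Q\|P).
\end{equation}
Second, let $\xi_1,\xi_2,\dots$ be independent, equal to $1$ with probability $p$ and to $-1$ with probability $q$. The \emph{biased walk} $\eta_i=\xi_1+\dots+\xi_i$ reaches $-1$ with probability $q/p=1/(d-1)\le1/2$. Its number of visits to any point is dominated by a geometric variable with mean $1/v\le3$. For $s\ge0$ we have $Ee^{s(\xi_1-v)}\le\exp\{q(e^{-2s}-1+2s)\}\le e^{2qs^2}$. Doob's inequality then gives
\begin{equation}\label{tail}
P\{\max_{i\le t}(\eta_i-vi)\ge x\}\le e^{-x^2/(8qt)},\qquad x,t>0 .
\end{equation}

\subsection{Proof of Theorem \ref{T1}}

Let $a^{(j)}$ be the conditional probability in Lemma \ref{LA}. Suppose that $b_{2N_j}>0$. Apply Lemmas \ref{LA} and \ref{LB} with $N=N_j$, and add the bounds with the weights $1/(1+\delta)$ and $\delta/(1+\delta)$. By (\ref{split}),
\[
b_{2N_j}\le\big(a^{(j)}\big)^{1/(1+\delta)}a_{2m}^{\delta/(1+\delta)}\le\frac{a^{(j)}+\delta a_{2m}}{1+\delta}.
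\]
This is trivially true if $b_{2N_j}=0$. Since $Ea^{(J)}=a_{2m}$, we obtain $Eb_{2N_J}\le a_{2m}$.

The sequence $b_k$ is nonincreasing. It is also convex, because
\[
b_k-b_{k+1}=P\{M_{k+1}\le u,\ X_{k+2}>u\}
\]
is nonincreasing in $k$ by stationarity of the non-backtracking walk. Since $q+v=p$ and $EJ\le4$,
\[
2EN_J\le n':=\lceil2pm\rceil+22w+6 .
\]
Jensen's inequality for the linear interpolation of $b_k$ gives $b_{n'}\le Eb_{2N_J}\le a_{2m}$.

Given $n$, take $m=\lceil n/2\rceil$. Then
\[
P\{\Tn(u)>n'+1\}=b_{n'}\le a_{2m}\le P\{T^*(u)>n\}.
\]
Finally, $\lambda\le2+n/d$ and $\omega\ge1$, so $n'+1\le pn+C\omega(n/d)$ for an absolute constant $C$. \qed

\subsection{Proof of Lemma \ref{LA}}

\emph{Construction of the walk.} Take a stationary non-backtracking walk indexed by the nonpositive integers. Regard it as a stack whose top entry has height $0$. Let $\eta^{(1)}$ and $\eta^{(2)}$ be biased walks with $m$ steps, independent of each other and of the stack. Each of them acts on its own copy of the stack. A step $-1$ removes the top entry. A step $+1$ is a \emph{push}: it adds a uniformly chosen neighbour of the top entry, other than the entry just below the top.

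Given the initial stack and all earlier steps, the new top entry is any specified neighbour of the old one with probability $q=p/(d-1)=1/d$. So the top entries of the two copies perform conditionally independent simple walks from a common uniform node. Reversing one of them and joining it to the other gives a stationary simple walk with $2m$ steps.

\emph{Definition of $J$.} Put
\[
R=\max_{i=1,2}\ \max_{0\le t\le m}\ \max\{\eta^{(i)}_t-vm,\,-\eta^{(i)}_t\}.
\]
By (\ref{tail}), $P\{R\ge x\}\le2e^{-x^2/(8\lambda)}+2\cdot2^{-x}$. Since $iw-2\ge iw/2$, condition (\ref{w}) gives
\begin{equation}\label{R}
P\{R>iw-2\}\le(100w)^{-2i},\qquad i=1,2,\dots
\end{equation}
Let $J'$ be independent of everything else, with $P\{J'=j\}=2^{-j}$ for $j\ge1$. Set $J=\max\{J',\lceil R/w\rceil\}$. Then $EJ\le2+E\lceil R/w\rceil\le4$. On the event $\{J=j\}$ all heights lie in $[-jw,\lfloor vm\rfloor+jw]$.

\emph{Number of downward steps.} Let $D_k$ be the total number of steps of the two biased walks from $k+1$ to $k$. Let $U_k$ be their total number of visits to $k+1$ before time $m$. Then
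\[
ED_k=qEU_k\le\frac{2q}{v}=\frac2{d-2},\qquad (EU_k^2)^{1/2}\le\frac{2\sqrt2}{v}\le9 .
\]
Fix $i$ and $t<m$. Let $R^-$ be the value of $R$ after step $t+1$ of $\eta^{(i)}$ is set to $-1$. It does not depend on the actual value of that step, and $|R^--R|\le2$. Therefore
\[
P\{\eta^{(i)}_t=k+1,\ \eta^{(i)}_{t+1}=k,\ R>x\}=qP\{\eta^{(i)}_t=k+1,\ R^->x\}\le qP\{\eta^{(i)}_t=k+1,\ R>x-2\}.
\]
Summing over $i$ and $t$ and using the Cauchy--Schwarz inequality, we get
\[
E[D_k;R>x]\le9q\,P\{R>x-2\}^{1/2}.
\]
For $j\ge2$ we have $\{J=j\}\subset\{J'=j\}\cup\{R>(j-1)w\}$. By (\ref{R}),
\[
E[D_k;J=j]\le2^{-j}\frac2{d-2}+9q(100w)^{1-j}\le2^{-j}\frac2{d-2}\Big(1+\frac1{5w}\Big).
\]
The final bound also holds for $j=1$, since $\{J=1\}\subset\{J'=1\}$. On the other hand,
\[
P\{J=j\}\ge2^{-j}P\{R\le w\}\ge2^{-j}\big(1-(100w)^{-2}\big).
\]
Hence
\begin{equation}\label{D}
E[D_k\mid J=j]\le2\delta\qquad\mbox{for all }k\mbox{ and }j .
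\end{equation}

\emph{Change of measure.} Condition on $\eta^{(1)}$, $\eta^{(2)}$ and $J=j$. Only the initial entries of heights $-jw-1,\dots,0$ are used. The lowest two form a uniform directed edge. The others can be generated from it by one push from each of the heights $-jw,\dots,-1$.

A biased walk makes at most one more step from $k$ to $k+1$ than from $k+1$ to $k$ if $k\ge0$, and no more if $k<0$. So the total number $F_k$ of pushes from height $k$, including the initial ones, satisfies $F_k\le2+D_k$.

Assign to height $k$ the site $s(k)=L+1+jw+k$. The lowest edge occupies the sites $L$ and $L+1$. All pushes are made from the sites $L+1,\dots,N-1$. Define a new law of the entries as follows. Give the lowest edge the law of $(Y_L,Y_{L+1})$. Perform each push from a site $s$ with the conditional law of $Y_{s+1}$ given $(Y_{s-1},Y_s)$.

The order of pushes and removals has been fixed by the conditioning. So, by induction, every entry at a site $s$ together with the entry below it has the law of $(Y_s,Y_{s-1})$. In particular, all entries lie in $S$. By the chain rule, the relative entropy of the new law with respect to the original one is $h+\sum_kF_kc_{s(k)}$. Now (\ref{gibbs}) gives
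\[
-\log P\{\mbox{the walk stays in }S\mid\eta^{(1)},\eta^{(2)},J=j\}\le h+\sum_{k:\,L<s(k)<N}(2+D_k)\,c_{s(k)} .
\]
Take the expectation given $J=j$, and apply Jensen's inequality and (\ref{D}). \qed

\subsection{Proof of Lemma \ref{LB}}

\emph{Cost of one step.} Let $|k|\le L$. Given $Y_k$, let $\alpha$ and $\gamma$ be the conditional laws of $Y_{k-1}$ and $Y_{k+1}$. Let $\nu$ be the uniform law on the $d$ neighbours of $Y_k$. Put
\[
\varphi_k(s)=E\,H\big(s\gamma+(1-s)\alpha\,\|\,\nu\big),\qquad0\le s\le1 .
\]
We claim that
\begin{equation}\label{local}
\varphi_k(p)\le pc_k,\qquad\varphi_k(q)\le pc_{-k},\qquad\max\{\varphi_k(0),\varphi_k(1)\}\le36(c_k+c_{-k}).
\end{equation}

Let $\gamma_y$ be the law of $Y_{k+1}$ given $Y_k$ and $Y_{k-1}=y$, and let $1_y$ be the unit mass at $y$. Since $\gamma_y(y)=0$, $qd=1$ and $pd=d-1$,
\[
H(p\gamma_y+q1_y\|\nu)=p\sum_z\gamma_y(z)\log\big((d-1)\gamma_y(z)\big).
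\]
Average over $y$ with the law $\alpha$ and then over $Y_k$. Convexity of relative entropy gives the first bound. The second follows by reversal.

For the third bound, write $H(\mu\|\nu)=d^{-1}\sum_z\psi(d\mu(z)-1)$, where
\[
\psi(x)=(1+x)\log(1+x)-x=x^2\int_0^1\frac{1-t}{1+tx}\,dt,\qquad x\ge-1 .
\]
The integral shows that $\psi(|x|)\le\psi(x)\le4\psi(|x|)$, and that $\psi(3x)\le9\psi(x)$ for $x\ge0$. As $\psi$ increases on $[0,\infty)$, the condition $|x|\le3|x'|$ implies $\psi(x)\le36\psi(x')$. Put $\mu^+=p\gamma+q\alpha$ and $\mu^-=q\gamma+p\alpha$. Then $\gamma=(p\mu^+-q\mu^-)/v$ and $v\ge1/3$, so
\[
|d\gamma(z)-1|\le3\max_\pm|d\mu^\pm(z)-1| .
\]
Hence $\varphi_k(1)\le36(\varphi_k(p)+\varphi_k(q))$. The same argument applies to $\alpha$, and (\ref{local}) follows.

By (\ref{split}) and its derivation, for $0\le k\le L$ the segment $(Y_k,\dots,Y_{L+1})$ has relative entropy $h+\sum_{i=k+1}^Lc_{-i}$ with respect to the unconditioned walk. Passing to a marginal and using reversal, we obtain
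\begin{equation}\label{root}
H(\mbox{law of }Y_k\|\pi)\le h+\sum_{|k|<|i|\le L}c_i,\qquad|k|\le L .
\end{equation}

\emph{Guided walks.} Let $\zeta_0,\dots,\zeta_{2m}$ be a random nearest neighbour path on the sites $-L,\dots,L$ with a fixed starting site. We call it a \emph{guide}. Let $s_t$ be the conditional probability, given $\zeta_0,\dots,\zeta_t$, that its next step goes to the right.

Given the guide, define a walk $Z'$ on $G$. The node $Z'_0$ has the law of $Y_{\zeta_0}$. When the guide moves from $k$ to $k\pm1$, draw $Z'_{t+1}$ from the law of $Y_{k\pm1}$ given $Y_k=Z'_t$. Then, given the guide, $Z'_t$ has the law of $Y_{\zeta_t}$. In particular, $Z'$ stays in $S$.

Given the past of both processes, $Z'_{t+1}$ has the law $s_t\gamma+(1-s_t)\alpha$, taken at the site $\zeta_t$ and the node $Z'_t$. By convexity, forgetting the past of the guide can only reduce the mean relative entropy of this step. The chain rule, (\ref{gibbs}) and (\ref{root}) therefore give
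\begin{equation}\label{guide}
-\log a_{2m}\le h+\sum_{|\zeta_0|<|i|\le L}c_i+E\sum_{t=0}^{2m-1}\varphi_{\zeta_t}(s_t).
\end{equation}
We apply this to two guides. Put
\[
L_1=\lceil qm\rceil+2w,\qquad\Sigma_1=\sum_{|k|\le L_1}c_k,\qquad\Sigma_2=\Sin-\Sigma_1 .
\]

\emph{The first guide.} Fix an integer $\ell$ with $L_1-w<\ell\le L_1$. The guide starts at $-\ell$. It steps to the right with probability $1$ at $-\ell$ and with probability $p$ elsewhere, until it reaches $\ell$. We call this a \emph{passage}. It then makes the mirror image passage from $\ell$ to $-\ell$, and so on.

After crossing an edge in the direction of the passage, the guide crosses it back during that passage with probability at most $1/(d-1)$. So the mean number of forward crossings of each edge is at most $\beta=(d-1)/(d-2)\le2$. The mean number of visits is therefore at most $\beta$ for the starting site and at most $\beta/p$ for each interior site. By (\ref{local}), the mean sum of the costs $\varphi$ over one complete passage is at most
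\begin{equation}\label{pass}
\beta\sum_{|k|<\ell}c_k+72(c_\ell+c_{-\ell}).
\end{equation}

Let $K$ be the number of passages begun before time $2m$. Each passage lasts at least $2\ell>2m/d$ steps, so $K\le d$. If $K>d-2$, then one of the first $d-2$ passages lasts less than $t_0=2m/(d-2)$. Note that $vt_0=2qm$, $t_0\le6\lambda$ and $qt_0\le2\lambda$.

Generate the steps of a passage from the variables $\xi_i$, ignoring them at the starting site. After its last step from that site, the passage advances by $2\ell-1\ge vt_0+2w$ using consecutive $\xi_i$. We take a union bound over the time of that last step and apply (\ref{tail}) and (\ref{w}). The probability that a passage lasts less than $t_0$ is then at most
\[
6\lambda e^{-w^2/(4\lambda)}\le6w^2(100w)^{-16}\le\frac1{2w}.
\]
It follows that $EK\le d-2+2P\{K>d-2\}\le(d-2)(1+1/w)$.

Whether a passage is begun before time $2m$ depends only on the earlier passages. Hence the last term of (\ref{guide}) is at most $EK$ times (\ref{pass}), and
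\[
-\log a_{2m}\le h+\Sigma_2+(d-1)(1+1/w)\Sigma_1+144(d-2)(c_\ell+c_{-\ell}).
\]
Averaging over the $w$ values of $\ell$ gives
\begin{equation}\label{g1}
-\log a_{2m}\le h+\Sigma_2+(d-1)(1+145/w)\Sigma_1 .
\end{equation}

\emph{The second guide.} Let the guide start at a site $i$ with $L_1<i\le L_1+w=L-1$ and alternate between $i$ and $i+1$. Use (\ref{local}) and (\ref{guide}), and average over the $w$ values of $i$. This gives
\begin{equation}\label{g2}
-\log a_{2m}\le h+(1+72m/w)\Sigma_2 .
\end{equation}

\emph{Combination.} Add (\ref{g1}) and (\ref{g2}) with the weights $1-146/w$ and $146/w$, which are positive by (\ref{w}). The coefficient of $\Sigma_1$ is
\[
(d-1)\Big(1-\frac{146}w\Big)\Big(1+\frac{145}w\Big)\le\frac{d-1}{1+1/w}\le1+\frac1\delta .
\]
Since $m\le d\lambda\le3(d-2)\lambda$ and $w^2\ge10^5\lambda$, the coefficient of $\Sigma_2$ is
\[
1+\frac{72\cdot146\,m}{w^2}\le1+\frac{d-2}2\le1+\frac1\delta .
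\]
This proves the lemma. \qed

\subsection{Proof of Theorem \ref{T2}}

Here $a_n$ and $b_n$ keep their meaning, but the graph is not regular.

\emph{The graph.} We first fix a large integer $t$, and then let $\sigma\to\infty$ through multiples of $40$. Put
\[
D=t^2,\qquad\mu=\frac{t^2+3}{t^2+t+1},\qquad y=\mu-\frac2D,\qquad r=\Big\lceil\frac{\sigma\log(1/y)}{\log2.6}\Big\rceil .
\]
Both $\log(1/\mu)$ and $\log(1/y)$ are asymptotic to $1/t$ as $t\to\infty$.

The \emph{core} is a complete graph on $t^2+1$ nodes. To each core node attach its own \emph{corridor}, a path with $r$ nodes. Join the last node of each corridor to the root of its own tree with levels $1,\dots,\sigma$. In this tree every node of the levels $1,\dots,\sigma-1$ has $D-1$ children. Finally, add $D-1$ \emph{hubs}. Join each core node to $t$ hubs, each corridor node to one hub, and each node of level $\sigma$ to all hubs.

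The degrees are $t^2+t+1$ in the core, $3$ in the corridors and $D$ in the trees. The hubs have larger degrees. With $u=t^2+t+1$, the set $S$ consists of all nodes except the hubs.

\emph{The simple walk.} Let $B\subset S'\subset S$, and let $P'$ be the transition matrix restricted to $S'$. Suppose that $\phi\ge1$ and $P'\phi\le\kappa\phi$ on $S'$. Then $(P')^j1\le\kappa^j\phi$. Splitting the walk at a visit to $B$ and using reversibility, we obtain
\begin{equation}\label{super}
P\{\mbox{the walk with $n$ steps stays in $S'$ and visits }B\}\le(n+1)\kappa^n\sum_{x\in B}\pi(x)\phi(x)^2 .
\end{equation}
Take $n=2.1\sigma$. We divide the walks in $S$ into three classes and bound their contributions to $2|E|a_n$. The implied constants may depend on $t$.

\begin{enumerate}
\item \emph{Walks that visit the core.} Let $\phi=1$ on the core, $\phi=2.6^i$ at the $i$th node of a corridor, and $\phi=2.6^ry^i$ at level $i$ of a tree. The choice of $r$ gives $\phi\ge1$. The ratio $P'\phi/\phi$ is at most $(t^2+2.6)/(t^2+t+1)$ on the core, at most $(2.6+1/2.6)/3<0.995$ in the corridors, and at most $y+2/D$ in the trees. For large $t$ we may thus take $\kappa=\mu$ in (\ref{super}). The contribution is $O(\sigma\mu^n)$.

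\item \emph{Walks that avoid the core and visit a corridor.} Put $z=2/3-2/D$. Let $\phi=z^{-\sigma}$ on the corridors and $\phi=z^{i-\sigma}$ at level $i$. Then (\ref{super}) holds with $\kappa=2/3$. The contribution is $O\big(\sigma^2\{(2/3)^{2.1}z^{-2}\}^\sigma\big)$.

\item \emph{Walks inside a tree.} A forest with degrees at most $D$ has adjacency norm at most $2\sqrt D$, and there are $O(D^\sigma)$ tree nodes. The contribution is $O\big(D^\sigma(2/\sqrt D)^n\big)=O\big(\{2^{2.1}D^{-0.05}\}^\sigma\big)$.
\end{enumerate}

As $t\to\infty$, the expressions in braces tend to $(2/3)^{0.1}<1$ and to $0$, while $\mu\to1$. So for large $t$
\begin{equation}\label{up}
\limsup_{\sigma\to\infty}\sigma^{-1}\log(2|E|a_n)\le2.1\log\mu=-\frac{2.1+o(1)}t ,
\end{equation}
where $o(1)$ refers to $t\to\infty$.

\emph{The non-backtracking walk.} Let $n'=5n/4+1=2.625\sigma+1$. Consider the paths that start at level $\sigma$, climb a tree and cross its corridor to the core. They then make $s=n'-2\sigma-2r$ steps in the core, leave through a corridor, and descend to level $\sigma$. For large $t$ and $\sigma$ we have $s\ge1$.

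The probability of a non-backtracking path is $(2|E|)^{-1}\prod(\deg(x)-1)^{-1}$, where the product runs over its interior positions. After summation over the end node, each of the two tree segments contributes the factor $1$. Each corridor contributes $2^{-r}$. The core contributes at least $\{(t^2-1)/(t^2+t)\}^{s+1}=(1-1/t)^{s+1}$. Hence $2|E|b_{n'}\ge4^{-r}(1-1/t)^{n'-2\sigma}$, and
\begin{equation}\label{low}
\liminf_{\sigma\to\infty}\sigma^{-1}\log(2|E|b_{n'})\ge-\frac1t\Big(0.625+\frac{\log4}{\log2.6}+o(1)\Big).
\end{equation}

Since $0.625+\log4/\log2.6<2.08$, it follows from (\ref{up}) and (\ref{low}) that $b_{n'}>a_n$ for a fixed large $t$ and all large $\sigma$. As $n'+1\ge5(n+1)/4$,
\[
P\{\Tn(u)>5(n+1)/4\}\ge b_{n'}>a_n=P\{T^*(u)>n+1\}.
\]
This proves the theorem. \qed

\end{document}
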